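# A telescoping proof of the depth bounds for estimated context trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the bounds of Martín and Seroussi on the depth of a context tree estimated from an individual sequence of length $n$. It rests on one inequality: over an alphabet of size $\alpha$, the unnormalized empirical entropies of the symbols following any $d$ contexts add up to at most $n\log(1+(\alpha-1)d)$. For a penalized maximum likelihood (PML) estimator with penalty $f(n)$ per leaf, the estimated depth $d$ then satisfies $(\alpha-1)f(n)\,d(d+1)\le 2n\log(1+(\alpha-1)d)$ for every $n$. The same argument gives $d^2/\log d=O(n)$ for the KT-based MDL estimator, when each additional node lengthens the description of the tree by an amount between two positive constants. We also prove the accompanying tightness statements.

## I. INTRODUCTION

How deep an estimated model can be is a question that arises both in the analysis of an estimator and in its implementation. Estimators of context trees based on the Bayesian Information Criterion (BIC), and Minimum Description Length (MDL) estimators based on the Krichevsky–Trofimov (KT) probability assignment [1], were proved consistent in [2] for candidate trees of depth $o(\log n)$. For BIC, this restriction was removed in [3]. Bounds on the estimated order also limit the memory needed to compute it [4].

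Martín and Seroussi [5] showed that unrestricted PML and KT-based estimates have depth at most $n^{1/2+o(1)}$ for every input, and that periodic sequences attain this exponent for BIC and KT. A journal version is [6].

In this paper we derive both upper bounds from a single telescoping sum. In an optimal tree of depth $d$, the node at depth $k$ of a longest branch must have enough entropy to pay for the $d-k$ levels below it. The entropies along the branch therefore add up to order $d^2$ times the penalty. On the other hand, if we group the occurrences of these contexts by the position where they *start*, each position contributes only $O(\log d)$. The argument uses no information about periods or overlaps of strings, and has no cutting depth to optimize.

Comparing a tree with its prunings is standard; see [2]. The telescoping is a form of the chain rule on rooted trees, known as the leaf entropy theorem [7]. Related sums of empirical entropies over all orders appear in Gańczorz [8] and, in connection with Markov order estimation, in Dębowski [9]. Our Lemma 1 also resembles the $O(n\log r)$ bound of Kärkkäinen, Kempa and Piątkowski on the sum of irreducible LCP values [10]. None of these results is needed below. The extremal sequence in Theorems 3 and 4 is that of [5]. Our copy of [5] contains no proofs and we have not had access to [6], so we make no step-by-step comparison with them and claim no priority for our improved constants.

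Section II defines the estimators, Section III states the results, and Section IV proves them.

## II. CONTEXT TREE ESTIMATES

Fix an alphabet $A$ of size $\alpha\ge2$ and a sequence $x=x_1\cdots x_n$ over $A$. We write $x_j^i=x_j\cdots x_i$, which is the empty string $\lambda$ when $i=j-1$. Logarithms are to base 2.

A *context tree* $T$ is a finite nonempty set of strings, closed under taking suffixes, in which each node $u$ has either all its children $cu$, $c\in A$, or none. Its set of leaves is $S_T$, and its depth is the length of its longest node. The symbol $x_i$ is *emitted in state* $s$ if $s$ is the longest suffix of $x_1^{i-1}$ in $T$. Let $\mathbf n_s$ be the vector of counts of the symbols emitted in $s$. An internal node $s$ emits $x_i$ only if $x_1^{i-1}=s$, hence it emits at most one symbol.

For a count vector $\mathbf m=(m_c)_{c\in A}$ with total $M$, the maximum likelihood and KT code lengths are

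$$H(\mathbf m)=\sum_c m_c\log\frac{M}{m_c}=\min_q\sum_c m_c\log\frac1{q(c)},\tag{1}$$

$$K(\mathbf m)=-\log\frac{\prod_c\prod_{0\le i<m_c}(i+\frac12)}{\prod_{0\le i<M}(i+\frac\alpha2)},\tag{2}$$

where $q$ ranges over the distributions on $A$ and terms with $m_c=0$ are omitted. Both are nonnegative, and both vanish when $M=0$. We use the classical estimate (see [1], [2])

$$\Big|K(\mathbf m)-H(\mathbf m)-\tfrac{\alpha-1}{2}\log M\Big|\le\kappa\qquad(M\ge1),\tag{3}$$

where $\kappa$ depends only on $\alpha$. It follows from (2) by Stirling's formula, in the forms $\Gamma(m+\frac12)=\Theta(m^me^{-m})$ and $\Gamma(M+\frac\alpha2)=\Theta(M^{M+(\alpha-1)/2}e^{-M})$.

The PML estimate and the KT-based MDL estimate are any minimizers of, respectively,

$$C_T=\sum_{s\in T}H(\mathbf n_s)+f(n)|S_T|,\qquad C_{KT,T}=\sum_{s\in T}K(\mathbf n_s)+\tau(T).\tag{4}$$

We denote their depths by $\hat d$ and $\hat d_{KT}$. As in [5], $f$ is positive and nondecreasing, with $f(n)\to\infty$ and $f(n)/n\to0$. The description length $\tau\geq 0$ satisfies

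$$\xi^-(|T'|-|T|)\le\tau(T')-\tau(T)\le\xi^+(|T'|-|T|)\qquad(T\subset T')\tag{5}$$

for some positive constants $\xi^-,\xi^+$.

Let $N(v)$ count the occurrences, possibly overlapping, of a nonempty string $v$ in $x$. For any string $u$, we write $H(u)$ and $K(u)$ for the code lengths of the vector $(N(uc))_{c\in A}$. If $u$ is a leaf of $T$, this vector is $\mathbf n_u$. *Pruning* $T$ at $u$ means deleting all proper descendants of $u$. This makes $u$ a leaf and leaves the counts of all other remaining nodes unchanged.

## III. MAIN RESULTS

The first two theorems hold for every input $x\in A^n$.

**Theorem 1.** *For every $n$,*

$$(\alpha-1)f(n)\,\frac{\hat d(\hat d+1)}2\le n\log\big(1+(\alpha-1)\hat d\big).\tag{6}$$

*In particular, if $\hat d>2$, then*

$$\frac{(\hat d-1)^2}{\log\hat d-1}\le\frac{4n}{f(n)}.\tag{7}$$

Inequality (7) is Theorem 1 of [5], without the requirement that $n$ be large. It remains true with the denominator read as $\log(\hat d-1)$, which is larger. For large depths, (6) improves the constant $4$ to $2/(\alpha-1)$.

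**Theorem 2.** *Let $0<C<\alpha\xi^-/2$. If $n$ is sufficiently large in terms of $C,\alpha,\xi^-$, and $\hat d_{KT}\ge2$, then*

$$\frac{C\,\hat d_{KT}^{\,2}}{\log\hat d_{KT}}\le n.\tag{8}$$

The corresponding display is corrupted in our copy of [5]. We read it as (8), with the threshold $C_0=\big(\alpha\xi^-/(\alpha\xi^-+1)\big)^2$ given there. Since $(y+1)^2\ge4y$, we have $\alpha\xi^-/2\ge2C_0$, so Theorem 2 covers every $C<2C_0$. The words "any constant larger than" in that copy cannot be meant literally, because (8) fails for large $C$ by Proposition 1 below.

Theorems 1 and 2 bound both depths by $n^{1/2+o(1)}$. The next two theorems are the tightness statements of [5]. Let $a,b\in A$ be distinct, let $d,m\ge1$, and put $\tilde x=(a^db)^m$, of length $n=m(d+1)$.

**Theorem 3.** *If $n/f(n)\ge(\alpha-1)d(d+1)/\log(ed)$, then $\hat d=d$ for the input $\tilde x$.*

**Theorem 4.** *Fix $D>(\alpha-1)/2$, and let $n$ be the least multiple of $d+1$ exceeding $Dd(d+1)$. For all sufficiently large $d$, we have $\hat d_{KT}=d$ for the input $\tilde x$.*

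The last statement is a complement, and is not used in the proofs of the theorems.

**Proposition 1.** *There is a constant $B$, depending only on $\alpha$ and $\xi^+$, such that $n\le B\,\hat d_{KT}^{\,2}/\log\hat d_{KT}$ for some inputs of arbitrarily large length $n$.*

## IV. PROOFS

### A. The upper bounds

**Lemma 1.** *For every finite set $U$ of strings,*

$$\sum_{u\in U}H(u)\le n\log\big(1+(\alpha-1)|U|\big).$$

*Proof.* Give each string $v$ the weight

$$w(v)=1+(\alpha-1)\,\big|\{u\in U: v\text{ is a prefix of }u\}\big|.$$

Then $w(v)\ge w(vc)\ge1$ for all $v$ and $c$. Let $u\in U$ be a prefix of $t$ members of $U$, itself included. Each of the other $t-1$ begins with exactly one $uc$, so

$$\sum_c w(uc)=\alpha+(\alpha-1)(t-1)=w(u).$$

Thus $q(c)=w(uc)/w(u)$ is a distribution, and (1) gives

$$H(u)\le\sum_cN(uc)\log\frac{w(u)}{w(uc)}.$$

The right side is nonnegative also for $u\notin U$. Sum it over all strings $u$, writing each occurrence of $uc$ as $x_j^i$:

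$$\sum_{u\in U}H(u)\le\sum_{j=1}^n\sum_{i=j}^n\log\frac{w(x_j^{i-1})}{w(x_j^i)}=\sum_{j=1}^n\log\frac{w(\lambda)}{w(x_j^n)}\le n\log w(\lambda).\qquad\blacksquare$$

*Proof of Theorem 1.* Put $d=\hat d$, and let $u_0,\dots,u_{d-1}$ be the proper ancestors of a deepest leaf of the estimate, with $|u_k|=k$. The subtree rooted at $u_k$ has at least $d-k$ internal nodes. Pruning at $u_k$ therefore lowers the number of leaves by at least $(\alpha-1)(d-k)$. In the first sum of (4), it replaces some nonnegative terms by $H(u_k)$. The cost cannot decrease, so

$$(\alpha-1)f(n)(d-k)\le H(u_k).$$

Summing over $k$ and applying Lemma 1 gives (6).

For (7), use $1+(\alpha-1)d\le(1+d)^{\alpha-1}$ in (6) to obtain the second inequality in

$$\frac{(d-1)^2}{\log(d/2)}\le\frac{2d(d+1)}{\log(d+1)}\le\frac{4n}{f(n)}.$$

The first holds for $d\ge5$ because $d+1\le(d/2)^2$. For $d=3,4$, its left side is at most $9$ and its right side is at least $12$. $\blacksquare$

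*Proof of Theorem 2.* Put $d=\hat d_{KT}$ and choose $u_k$ in the same way. Pruning at $u_k$ deletes at least $\alpha(d-k)$ nodes. The same comparison, with (5) and (3), gives

$$\alpha\xi^-(d-k)\le K(u_k)\le H(u_k)+\tfrac{\alpha-1}2\log n+\kappa.$$

Summing over $k$ and applying Lemma 1,

$$\frac{\alpha\xi^-}{2}\,d^2\le n\log(\alpha d)+d\Big(\tfrac{\alpha-1}2\log n+\kappa\Big).\tag{9}$$

Suppose that $n<Cd^2/\log d$ for inputs of arbitrarily large length. Along these inputs $d\to\infty$ and $\log n=O(\log d)$, so the right side of (9) is at most $(C+o(1))d^2$. This contradicts $C<\alpha\xi^-/2$. $\blacksquare$

### B. Tightness

*Proof of Theorems 3 and 4.* We show that a tree of depth other than $d$ is not optimal for $\tilde x$.

Suppose first that $T$ has depth greater than $d$, and prune it at an internal node $u$ of length $d$. Any $d+1$ consecutive symbols of $\tilde x$ include exactly one $b$, so $u$ is always followed by the same symbol. The affected $H$-terms are therefore zero before and after pruning. The sum of the $K$-terms does not increase: a constant run of length $M$ has KT probability $\prod_{i<M}\frac{i+1/2}{i+\alpha/2}$, whose factors increase with $i$, so merging runs of the same symbol can only raise the probability. Both $|S_T|$ and $\tau(T)$ strictly decrease, and hence so do both costs.

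Suppose next that $T$ has depth less than $d$. Then $a^{d-r}$ is a leaf for some $1\le r\le d$. It emits $b$ exactly $m$ times and $a$ exactly $mr$ times. Let $h$ be the binary entropy function, which increases on $[0,\frac12]$. Since

$$(d+1)\,h\big(\tfrac1{d+1}\big)=\log d+(d+1)\log\big(1+\tfrac1d\big)>\log(ed),$$

we have

$$H(a^{d-r})=m(r+1)\,h\big(\tfrac1{r+1}\big)>m\,\frac{r+1}{d+1}\log(ed).\tag{10}$$

Extend $T$ by making $a^{d-r},\dots,a^{d-1}$ internal. The symbols of the old leaf are now shared among these $r$ internal nodes and the $r+1$ leaves $a^d$ and $ba^j$, $d-r\le j<d$. Each of these leaves emits a constant run of length at most $m$.

For PML, the new $H$-terms are zero and the penalty grows by $(\alpha-1)rf(n)$. The hypothesis of Theorem 3 says that $m\log(ed)\ge(\alpha-1)df(n)$. As $\frac{r+1}{d+1}\ge\frac rd$, the saving (10) exceeds the added penalty.

For KT, we have $m=\lfloor Dd\rfloor+1$. By (3) and (5), the new $K$-terms and the growth of $\tau$ add up to at most

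$$(r+1)\Big(\tfrac{\alpha-1}2\log m+\kappa+\log\alpha+\alpha\xi^+\Big)=(r+1)\Big(\tfrac{\alpha-1}2\log d+O(1)\Big).$$

By (3) and (10), the removed term $K(a^{d-r})$ is at least $(r+1)(D\log d-O(1))$. The implied constants do not depend on $r$ or $d$. Since $D>(\alpha-1)/2$, the extension lowers the cost for large $d$. $\blacksquare$

*Proof of Proposition 1.* Fix a positive integer $L$, to be chosen below, and let $p\to\infty$. Put $r=2^p$, $m=Lr$ and $x=\big((ba^p)^ra\big)^m$. Then $n\le Lr^2(p+2)$, and $\log n\le3p$ for large $p$.

Let $T^*$ be the tree whose internal nodes are the $r(p+1)$ proper suffixes of $(ba^p)^r$. The only leaves that emit symbols are:

- $ba^j$ for $0\le j<p$, and $(ba^p)^r$, which always emit $a$;
- $a^{p+1}(ba^p)^i$ for $0\le i<r$, which always emit $b$.

These $p+r+1$ leaves cost $O(p)$ each by (3). The internal nodes and $\tau(T^*)$ together cost $O(rp)$. Thus $C_{KT,T^*}\le\gamma rp$ for large $p$, where $\gamma$ depends only on $\alpha$ and $\xi^+$. Choose $L>\gamma$.

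A tree of depth at most $r(p+1)/2$ has a leaf $s$ that is a suffix of $(ba^p)^{r/2}$. This leaf emits $a$ at least $m$ times and $b$ at least $mr/2$ times. By (1), $H$ is nondecreasing in each count, so

$$K(s)\ge m\log(r/2)-\kappa=Lr(p-1)-\kappa>\gamma rp$$

for large $p$. Such a tree is not optimal, and therefore $\hat d_{KT}>r(p+1)/2$. Since $t^2/\log t$ increases for $t\ge2$, we conclude that $\hat d_{KT}^{\,2}/\log\hat d_{KT}\ge r^2(p+2)/8\ge n/(8L)$. $\blacksquare$
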